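# Bootstrapping from the conditional error distribution beyond the central limit regime

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the regression model $Y=m(X)+\varepsilon$ on $[0,1]^d$, with an error law that depends on the covariate, we ask how large a statistic can be bootstrapped. The statistics are centered $k$-dimensional weighted sums of the errors and their powers, with leverages $O(n^{-\gamma})$ for some $\gamma>0$. The loss is total variation, given a regular design. We assume that the error laws dominate a multiple of Lebesgue measure on an interval, that every conditional moment is bounded and $\beta$-Hölder, and that $m$ has Hölder smoothness above $d\beta/(2\beta+2d)$.

If the first $r\ge1$ conditional moments are known, a smoothed empirical likelihood bootstrap has error $O(n^{d/(4\beta+2d)}(k/n)^{r/2})$ for linear statistics with leverages $O(k/n)$. For the vector of $k\ge n^{d/(2\beta+d)}$ cell sums this rate, truncated at one, is minimax. With $d=1$ and $\beta=2$ the critical dimension is $n^{1-1/(5r)}$, whereas the wild bootstrap fails beyond $n^{1/2}$ even when given the true errors. The main tool is a comparison theorem. Under leverage, moment and smooth-component conditions, the total variation distance between two weighted sums is determined by finitely many cumulant tensors, up to constants and a negligible remainder. Neither sum need be close to a Gaussian.

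AMS 2020 Classification: Primary 62G09, Secondary 62G08, 62C20, 60E15

Keywords and Phrases: bootstrap, cumulants, empirical likelihood, heteroscedasticity, minimax rate, total variation

## 1 Introduction

Suppose that independent observations follow the model

$$Y_i=m(X_i)+\varepsilon_i,\qquad E[\varepsilon_i\mid X_i]=0,\qquad i=1,\dots,n,\tag{1.1}$$

in which the whole conditional error distribution $F(\cdot|x)$ may vary with $x$. The residual bootstrap ignores this dependence, and the wild bootstrap reproduces only part of it. Zhu, Fujikoshi & Naito (2001) found that the wild bootstrap can fail for tests about the variance function. Their remedy, like the recent one of Feng & Song (2026), is designed for particular test statistics.

Kiwitt & Neumeyer (2010) proposed a general remedy. They estimate $F(\cdot|x)$ from residuals and impose the known conditional moments by empirical likelihood, and they suggest resampling from the result. They proved weak convergence of the estimator at a fixed $x$. Two questions remained: for which statistics does this bootstrap work, and what is gained from the moment information? In their limit theory the information only changes constants, and not always for the better.

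We answer both questions for arbitrary measurable functions of a $k$-dimensional weighted sum $W$ of the errors and their powers. Examples of $W$ are the stochastic part of a series estimator and a vector of local first and second moments. Validity for all functions of $W$ means approximation in total variation.

Bootstrap theory in growing dimension goes back to Bickel & Freedman (1983) and Mammen (1993). Most later results pass through a Gaussian approximation on a restricted class of sets. For summands of typical size, convex sets are covered when $k^{7/2}=o(n)$ by Bentkus (2005), and when $k^{5/2}=o(n)$, up to logarithms, by Fang & Koike (2024). Much larger dimensions are possible for centered balls [Fang & Koike (2024)] and rectangles [Chernozhukov, Chetverikov & Kato (2017)]. Zhilova (2020, 2022) compares two non-Gaussian sums on balls and half-spaces, using matched moments and Frobenius norms of moment differences. For all Borel sets, Bubeck & Ganguly (2018) bound the relative entropy of a weighted sum with respect to a Gaussian, and Devroye, Mehrabian & Reddad (2018) find the order of the distance between two Gaussians. In our problem, however, $W$ can be asymptotically singular to its Gaussian approximation as soon as $k^2/n\to\infty$.

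In section 2 we therefore compare two non-Gaussian weighted sums directly. If the leverages are polynomially small, and the summands have enough moments and a smooth component, the total variation distance has the order of the Euclidean distance between finitely many cumulant tensors, truncated at one. The remainder is an arbitrary negative power of $n$.

In section 3 we apply this to a smoothed version of Kiwitt & Neumeyer's estimator, under the assumptions listed in the abstract. We bound the bootstrap error and prove a matching minimax lower bound for cell sums. For linear statistics with leverages $O(k/n)$, each further known moment multiplies the rate by $(k/n)^{1/2}$. Moment information thus changes the rate and the critical dimension.

Section 4 compares the method with the Gaussian approximation and the wild bootstrap. Section 5 treats tests about the variance function and concludes. Assumptions and proofs are collected in the appendix.

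## 2 Comparison of weighted sums

We write $|\cdot|$ for the Euclidean (Hilbert–Schmidt) norm of a vector, matrix or tensor, and $K_q(W)$ for the $q$th cumulant tensor of $W$. Total variation distance is $d_{TV}$, and Hellinger distance is $d_H$, with $d_H^2=\int(\sqrt p-\sqrt{p'})^2$.

Let $\mathcal W_n(u,\gamma,L,Q)$ be the class of random vectors $W=\sum_{i=1}^nA_i\xi_i$, with independent $\xi_i\in\mathbb R^u$ and nonrandom $k\times u$ matrices $A_i$, that satisfy the following conditions.

- **(W1)** $L^{-1}I\preceq\sum_iA_iA_i^\top\preceq LI$ and $\max_i|A_i|^2\le Ln^{-\gamma}$.
- **(W2)** $E|\xi_i|^Q\le L$.
- **(W3)** The law of $\xi_i$ dominates $L^{-1}$ times the law of $G_i(Z)$, where $Z\sim N(0,1)$ and $G_i:\mathbb R\to\mathbb R^u$ is a $C^2$ curve with $|G_i'|,|G_i''|\le L$ and $E[G_i'(Z)G_i'(Z)^\top]\succeq L^{-1}I$.

Condition (W3) allows $\xi_i=(\varepsilon_i,\dots,\varepsilon_i^u)^\top$, which has no density for $u\ge2$.

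**Theorem 2.1** *For all $\gamma\in(0,1]$ and $a>0$ there are integers $R$ and $Q$ with the following property. Let $W,W'\in\mathcal W_n(u,\gamma,L,Q)$ have the same dimension, and put*

$$D=\sum_{q=1}^R|K_q(W)-K_q(W')|.$$

*Then for $n\ge n_0$*

$$c\min(1,D)-Cn^{-a}\le d_{TV}(W,W')\le d_H(W,W')\le CD+Cn^{-a},$$

*and $d_{TV}(W,W')\ge1-CD^{-2/R^2}$. The constants $c,C,n_0>0$ depend only on $u,\gamma,L,a$.*

The proof is in section B.1.

**Remark 2.2** The two sums may have different matrices, and their individual summands need not be close in law. The dimension may be of order $n^{1-\gamma}$.

**Remark 2.3** The proof shows that, after adding a negligible Gaussian vector, each sum has a score function that is almost a polynomial of bounded degree. A duality argument bounds the difference of the two polynomials by $D$. Hence, in this class, polynomials of bounded degree detect every non-negligible difference in law. See De & Kunisky (2026) on gaps between low-degree and statistical distinguishability in other central limit problems.

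## 3 Empirical likelihood bootstrap

From now on all probabilities are conditional on the covariates. Put $\mu_j(x)=\int y^jF(dy|x)$. The additional information is that

$$\mu_1=0,\ \mu_2,\dots,\mu_r\quad\text{are known}.\tag{3.1}$$

For $r=1$ this is just model (1.1). The model class $\mathcal F_r$ is defined in section A. It requires bounded $\beta$-Hölder moments, a uniform component of the error law, and an $s$-Hölder regression function with $s>d\beta/(2\beta+2d)$. We may and do assume $s\le\beta$. Put

$$\delta_n=n^{-\beta/(2\beta+d)},\qquad \tau=\delta_n^{1/2},\qquad\underline\beta=\lceil\beta\rceil-1 .$$

Let $h$ and $b$ be the smallest powers of two that are at least $n^{-1/(2\beta+d)}$ and $n^{-1/(2s+d)}$, respectively.

The residuals $\hat\varepsilon_i$ come from least squares fits of polynomials of degree $2\underline\beta$ on the dyadic cubes of side $b$. For $x$ in a dyadic cube $U$ of side $h$ we define two estimators.

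- $\tilde F(\cdot|x)$ is the average over $X_i\in U$ of the uniform laws on $[\hat\varepsilon_i-\tau,\hat\varepsilon_i+\tau]$.
- $\hat\mu_j(x)$ is the value at $x$ of the least squares polynomial of degree $\underline\beta$ fitted to $(X_i,\hat\varepsilon_i^{\,j})$, $X_i\in U$.

Fix an integer $\nu\ge r$. The empirical likelihood estimator $F^*(\cdot|x)$ maximizes $\int\log(dG/d\tilde F)\,d\tilde F$ over probability measures $G\ll\tilde F=\tilde F(\cdot|x)$, subject to

$$\int y^j\,dG=t_j(x),\qquad t_j=\mu_j\ \ (j\le r),\qquad t_j=\hat\mu_j\ \ (r<j\le\nu).\tag{3.2}$$

If there is no maximizer, we put $F^*=\tilde F$. For $\nu=r$ this is Kiwitt & Neumeyer's construction, with partitions in place of kernels and with smoothing in $y$. See also Owen (2001), and Brown & Newey (2002) for resampling under unconditional restrictions.

Draw independent $\varepsilon_i^*\sim F^*(\cdot|X_i)$. With $g(y)=(y,\dots,y^u)^\top$ consider

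$$W=\sum_{i=1}^nA_i\big(g(\varepsilon_i)-Eg(\varepsilon_i)\big),\qquad W^*=\sum_{i=1}^nA_i\big(g(\varepsilon_i^*)-E^*g(\varepsilon_i^*)\big).\tag{3.3}$$

The $A_i$ may depend on the covariates, and the law of $W^*$ is taken given the data. Total variation is invariant under invertible linear maps, so we normalize to $\sum_iA_iA_i^\top=I$. The numbers $|A_i|^2$ are then the leverages, and they sum to the dimension. Let $\mathcal A(\ell)$ be the set of all such arrays, of any dimension, whose leverages are at most $\ell$. Finally, put

$$\rho=\max\{1,\lfloor r/u\rfloor\}.$$

**Theorem 3.1** *Assume the design condition of section A, and fix $u$, $L$ and $\gamma\in(0,1)$. Let $\nu\ge r$ be fixed. If $\beta>1$, let it also be sufficiently large, depending on $\gamma,u,r$. Then for $\ell\le Ln^{-\gamma}$ and large $n$,*

$$\sup_{\mathcal F_r}\ E\sup_{A\in\mathcal A(\ell)}d_{TV}(W,W^*)\le C\,\delta_n\sqrt{n\ell^{\rho}} .$$

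For the converse, divide $[0,1]^d$ into $k$ congruent dyadic cubes $U$, containing $n_U$ covariates each. The vector of cell sums

$$W^{(k)}=\Big(n_U^{-1/2}\sum_{X_i\in U}\big(g(\varepsilon_i)-Eg(\varepsilon_i)\big)\Big)_U\in\mathbb R^{uk}$$

has the form (3.3), with leverages of order $k/n$.

**Theorem 3.2** *Assume the design and interior point conditions of section A, and let $n^{d/(2\beta+d)}\le k\le n^{1-\gamma}$. Then for large $n$*

$$\inf_{\hat P}\ \sup_{\mathcal F_r}\ E\,d_{TV}\big(\hat P,\mathcal L(W^{(k)})\big)\asymp\min\Big\{1,\ n^{d/(4\beta+2d)}\Big(\frac kn\Big)^{\rho/2}\Big\},$$

*where the infimum is over all estimators of the law. The bootstrap of Theorem 3.1 attains this rate. In particular, within this range of $k$, uniformly consistent estimation is possible if and only if*

$$k=o\big(n^{1-d/(\rho(2\beta+d))}\big).$$

The proofs are in sections B.2 and B.3.

**Remark 3.3** Only the moments have to be smooth in $x$. Apart from its uniform component, the error law may be singular, so it need not be estimable in total variation itself.

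**Remark 3.4** Let $T$ be any measurable real function, let $q^*$ be the $(1-\alpha)$-quantile of $T(W^*)$, and let $\epsilon=E\,d_{TV}(W,W^*)$. Outside an event of probability at most $\sqrt\epsilon$, the distance is at most $\sqrt\epsilon$. Then $q^*$ is at least the $(1-\alpha-\sqrt\epsilon)$-quantile of $T(W)$. Hence $P(T(W)>q^*)\le\alpha+2\sqrt\epsilon$.

## 4 Comparison with other approximations

**Proposition 4.1** *Assume the design and model conditions of section A. Let $u=1$, $k\le n^{1-\gamma}$ and $k^2/n\to\infty$.*

*(a) If $\inf_x\mu_3(x)>0$, the total variation distance between $W^{(k)}$ and the Gaussian vector with the same mean and covariance tends to one.*

*(b) Let $\varepsilon_i^*=\varepsilon_iv_i$ be the wild bootstrap based on the true errors, with iid multipliers of mean zero, variance one and finite fourth moment. Its total variation error for $W^{(k)}$ tends to one in probability.*

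The proof is in section B.4. In the examples we take $d=1$ and $\beta=2$, corresponding to the two derivatives used by Kiwitt & Neumeyer (2010), and any $s>1/3$.

**Example 1.** Let $u=r=1$, so that only centeredness is used. For leverages $O(k/n)$ the error is $O(k^{1/2}n^{-2/5})$, and the critical dimension for cell sums is $n^{4/5}$. For $1/3<s<1/2$, the rate-optimal regressogram has $k\asymp n^{1/(2s+1)}$ cells. Its stochastic part is then bootstrapped consistently, although Proposition 4.1 applies.

**Example 2.** Let $u=1$ and $r=2$, so that the variance function is known. The error becomes $O(kn^{-9/10})$, and the critical dimension is $n^{9/10}$. Knowing also that $\mu_3=0$ raises it to $n^{14/15}$.

**Example 3.** Let $u=2$, so that local first and second moments are bootstrapped jointly. The critical dimension is $n^{4/5}$ for $r=1,2,3$, and $n^{9/10}$ for $r=4$. The rate first improves with the fourth moment, which is also the source of the difficulty in Zhu, Fujikoshi & Naito (2001).

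## 5 Application and conclusion

### 5.1 Tests about the variance function

Let $S_U^2$ be the empirical variance, with divisor $n_U$, of the responses in the cell $U$. Let $\bar\sigma_U^2$ be the average of $\mu_2(X_i)$ over that cell, and put $\Xi=(S_U^2-\bar\sigma_U^2)_U\in\mathbb R^k$. Define $\Xi^*$ in the same way from the $\varepsilon_i^*$ and their bootstrap variances. Unlike (3.3), $\Xi$ is affected by the unknown regression function.

**Corollary 5.1** *Under the assumptions of Theorem 3.1 with $u=2$, for $k\le n^{1-\gamma}$ and $s'=\min(s,1)$,*

$$\sup_{\mathcal F_r}E\,d_{TV}(\Xi,\Xi^*)\le C\big(\sqrt k\,\delta_n+\sqrt n\,k^{-2s'/d}\big).$$

The proof is in section B.4. Consider the hypothesis that $\mu_2$ belongs to a given linear space, for instance the constants. Let $T$ be any function of $(S_U^2)_U$ that is unchanged by adding the cell averages of an element of that space. Under the hypothesis it equals $T(\Xi)$. By the argument of Remark 3.4, the bootstrap with $r=1$ gives every such test asymptotic level at most $\alpha$ whenever the bound tends to zero. For $d=1$, $\beta=2$ and Lipschitz $m$, this holds for $n^{1/4}\ll k\ll n^{4/5}$.

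### 5.2 Conclusion

Under our assumptions, resampling from the conditional error distribution reproduces the joint law of weighted sums far beyond the range of the central limit theorem. For cell sums it is minimax in the range of Theorem 3.2, and the value of moment information is known up to constants.

The results have limits. Apart from Corollary 5.1, they concern centered sums and do not address smoothing bias. The tuning uses $\beta$, $s$ and $\gamma$, and the number of moments required by the proof is large. Purely discrete errors and dimensions proportional to $n$ are not covered.

## A Technical assumptions

A function belongs to $\mathcal C^\beta(M)$ if its derivatives up to order $\lceil\beta\rceil-1$ are bounded by $M$, and those of the highest order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $M$. Fix $\kappa>0$ and $L_0,L_1,\ldots\ge1$.

**Design condition.** For every dyadic cube $U\subset[0,1]^d$ of volume at least $(\log n)^2/n$, and every polynomial $f$ of degree at most $2\underline\beta$,

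$$L_0^{-1}n\int_Uf^2\le\sum_{X_i\in U}f(X_i)^2\le L_0\,n\int_Uf^2 .$$

For iid covariates with a density bounded away from zero and infinity, this holds almost surely for large $n$ and suitable $L_0$. To see this, apply Theorem 1.1 of Tropp (2012) to each of the at most $2n$ cubes.

**Model conditions.** The class $\mathcal F_r$ consists of the pairs $(m,F)$ such that:

- $m\in\mathcal C^s(L_0)$, where $s>d\beta/(2\beta+2d)$;
- for every $x$, $F(\cdot|x)$ dominates $\kappa$ times Lebesgue measure on $[-1,1]$;
- for every $j\ge1$, $\sup_x\int|y|^jF(dy|x)\le L_j$ and $\mu_j\in\mathcal C^\beta(L_j)$;
- $\mu_1,\dots,\mu_r$ equal the functions given in (3.1).

**Interior point condition.** Some $F^0$ satisfies the last three requirements with $2\kappa$ and $L_j/2$ in place of $\kappa$ and $L_j$. This is used only for the lower bound.

## B Proofs

Throughout, $n$ is large, and $c,C$ depend only on the fixed parameters. We write $\|X\|_p=(E|X|^p)^{1/p}$. We use the elementary inequalities

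$$d_{TV}\le d_H\le\sqrt{2d_{TV}},\qquad|Ef(W)-Ef(W')|\le d_H(W,W')\big(\|f(W)\|_2+\|f(W')\|_2\big),\tag{B.1}$$

and two known results.

*Matrix Chernoff bound* [Tropp (2012), Theorem 1.1]. If $M$ is a sum of independent positive semidefinite $k\times k$ matrices of operator norm at most $\epsilon$, and $EM\succeq\mu I$, then $P(\lambda_{\min}(M)\le\mu/2)\le ke^{-\mu/(8\epsilon)}$.

*Gaussian divergence* [Nualart (2006), Proposition 1.3.1]. Let $Z$ be standard Gaussian and $\vartheta$ a Lipschitz vector field. Then $\delta(\vartheta)=\sum_i(Z_i\vartheta_i-\partial_i\vartheta_i)$ satisfies $E[f\delta(\vartheta)]=E[\vartheta^\top\nabla f]$ for $f$ in the Gaussian Sobolev space, and $E\delta(\vartheta)^2\le E|\vartheta|^2+E|\nabla\vartheta|^2$.

### B.1 Proof of Theorem 2.1

Note that $k\le un$. Put

$$\ell=n^{-\gamma},\quad t_0=n^{-4a-1},\quad J=\lceil28(3a+2)/\gamma\rceil,\quad R=2J,\quad N=\lceil2J/\gamma\rceil,\quad Q=8N.$$

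Let $\sigma_t=(1-e^{-2t})^{1/2}$ and $\Sigma=\sum_iA_iA_i^\top$. Let $\zeta_i$ be standard Gaussian vectors in $\mathbb R^u$, independent of each other and of the $\xi_i$. Define

$$\eta_i=(\xi_i^\top,\zeta_i^\top)^\top,\qquad B_i=(e^{-t}A_i,\ \sigma_t\Sigma^{-1/2}A_i),\qquad V=V_t=\sum_iB_i\eta_i=e^{-t}W+\sigma_t\zeta .$$

Here $\zeta$ is standard Gaussian in $\mathbb R^k$. We have $\sum_iB_iB_i^\top\preceq CI$ and $|B_i|^2\le C\ell$. Therefore, for every tensor $T$ of order $q\ge1$,

$$\sum_i|(B_i^\top)^{\otimes q}T|^2\le C\ell^{q-1}|T|^2.\tag{B.2}$$

For an index set $S$ put $V_S=\sum_{i\notin S}B_i\eta_i$. Primes denote the same objects for $W'$.

The first lemma combines splitting with integration by parts, as Bally & Caramellino (2016) do in fixed dimension. Using independent groups makes the bound free of the dimension.

**Lemma B.1** *Let $t\ge t_0$, $|S|\le J$ and $q\le N+1$. Let $\varphi$ be bounded and measurable, or a polynomial of degree at most $N$. Then*

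$$|\nabla_y^qE\varphi(V_S+y)|\le C\|\varphi(V_S+y)\|_2 .$$

*Moreover, $d_{TV}(W,W+y)\le C|y|+Cne^{-cn^\gamma}$ for all $y\in\mathbb R^k$.*

**Proof.** Take $y=0$ and $q\ge1$. The Gaussian part of $V_S$ has covariance at least $\sigma_t^2I/2$. By mollification we may therefore assume that a bounded $\varphi$ has bounded derivatives. If $\Theta$ is bounded and $(\Theta,\xi_1,\dots,\xi_n)$ is independent of the $\zeta_i$, Gaussian integration by parts gives

$$|E[\Theta\nabla^q\varphi(V_S)]|\le C\sigma_t^{-q}\|\Theta\|_2\|\varphi(V_S)\|_2.\tag{B.3}$$

Here we used that a unit tensor paired with the $q$th Hermite tensor has second moment at most $q!$. This settles $t\ge1$.

Let $t\le1$. Assign each $i\notin S$ independently to one of the groups $I_1,\dots,I_q$, with probability $1/(qL)$ each, or to no group. By (W3) we can arrange that $\xi_i=G_i(Z_i)$ for assigned indices, with independent standard normal $Z_i$. Put

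$$\alpha_i=A_iG_i'(Z_i),\qquad\dot\alpha_i=A_iG_i''(Z_i),\qquad M_j=\sum_{i\in I_j}\alpha_i\alpha_i^\top .$$

Then $EM_j\succeq4c_0I$ for some $c_0>0$, while $\sum\alpha_i\alpha_i^\top$ and $\sum\dot\alpha_i\dot\alpha_i^\top$ are always at most $CI$. Let $\chi_j\in[0,1]$ be a Lipschitz function of $\lambda_{\min}(M_j)$ that is zero below $c_0$ and one above $2c_0$. The matrix Chernoff bound gives $P(\chi_j<1)\le Cne^{-cn^\gamma}$.

Now condition on the groups and on the unassigned $\xi_i$. For each unit vector $w$, the gradient of $w^\top M_jw$ in $(Z_i)_{i\in I_j}$ has norm at most $C$. Hence $|\nabla\chi_j|\le C$. For $v\in\mathbb R^k$ define the field

$$\vartheta_i=\chi_j\,\alpha_i^\top M_j^{-1}v,\qquad i\in I_j .$$

Where $\chi_j>0$ we have $M_j^{-1}\preceq I/c_0$ and

$$\partial_l(\alpha_i^\top M_j^{-1}v)=1_{\{i=l\}}\dot\alpha_i^\top M_j^{-1}v-\alpha_i^\top M_j^{-1}(\dot\alpha_l\alpha_l^\top+\alpha_l\dot\alpha_l^\top)M_j^{-1}v .$$

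Summing squares first over $i$ and then over $l$ gives $|\vartheta|^2+|\nabla\vartheta|^2\le C|v|^2$. Since $\delta(\vartheta)$ is linear in $v$, it equals $v^\top\varrho_j$ for a random vector $\varrho_j$. The $\varrho_j$ are conditionally independent, with conditional second moment matrices at most $CI$. Consequently

$$E\langle T,\varrho_1\otimes\dots\otimes\varrho_q\rangle^2\le C|T|^2 .$$

Since $\sum_i\vartheta_i\partial_iV_S=e^{-t}\chi_jv$, one integration by parts in each group yields

$$E[\chi_1\cdots\chi_q\nabla^q\varphi(V_S)]=e^{qt}E[\varphi(V_S)\,\varrho_1\otimes\dots\otimes\varrho_q].\tag{B.4}$$

The right side has norm at most $C\|\varphi(V_S)\|_2$. The remaining part is bounded by (B.3) with $\Theta=1-\chi_1\cdots\chi_q$, because $\sigma_t^{-q}$ is at most a power of $n$.

Finally, (B.4) also holds for $t=0$, $q=1$, $S=\emptyset$ and smooth $\varphi$. Applying it to translates of $\varphi$ gives

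$$|E\varphi(W+y)-E\varphi(W)|\le\big(C|y|+2P(\chi_1<1)\big)\sup|\varphi|,$$

which proves the last assertion. □

Define the Appell tensors $H_q=H_q^V$ by the formal series

$$\sum_q\langle\theta^{\otimes q},H_q(w)\rangle/q!=e^{\theta^\top w}/Ee^{\theta^\top V}.$$

Only finitely many coefficients are used. Then $EH_q(V+y)=y^{\otimes q}$. Since $f\mapsto Ef(V+\cdot)$ is injective on polynomials, every polynomial $f$ of degree at most $N$ satisfies

$$f=\sum_q\langle E\nabla^qf(V),H_q\rangle/q!.\tag{B.5}$$

Unless indicated otherwise, norms of functions refer to the law of $V$.

**Lemma B.2** *For $t\ge0$, $1\le j,q\le N$ and tensors $T,\tilde T$ of the appropriate orders:*

*(a) $\|\langle T,H_q\rangle\|_8\le C|T|$.*

*(b) $|E[\langle T,H_j(V)\rangle\langle\tilde T,H_q(V)\rangle]|\le C\ell^{|j-q|/2}|T||\tilde T|$.*

*(c) Let $t\ge t_0$, and let $f$ be a scalar or vector-valued polynomial of degree at most $N$. Then*

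$$\|f\|_2\asymp\|f\|_8\asymp\Big(\sum_q|E\nabla^qf(V)|^2\Big)^{1/2},\qquad\|\nabla f\|_2\le C\|f\|_2 .$$

*For scalar $f$, also $\|f\|_8\le C\|f\|_1$.*

**Proof.** We use the diagram formula [Giraitis & Surgailis (1986)]. Arrange the tensor positions of a product of Appell tensors in rows, one row per factor. The expectation of the product is a sum over those partitions of the positions in which every block meets at least two rows. Each partition contributes the tensor product of the cumulant tensors of its blocks. This follows by expanding $\exp\{\mathcal K(\sum_l\theta_l)-\sum_l\mathcal K(\theta_l)\}$, where $\mathcal K$ is the formal cumulant series of $V$. In our case $K_p(V)=\sum_iB_i^{\otimes p}K_p(\eta_i)$, with $|K_p(\eta_i)|\le C$ for $p\le Q$.

(a) Put $x(i_1,\dots,i_q)=|(B_{i_1}^\top\otimes\dots\otimes B_{i_q}^\top)T|$, so that $\sum x^2\le C|T|^2$. The contribution of a partition to the eighth moment is at most $C$ times a sum of products of eight factors $x$. There is one summation index per block, and each index occurs in at least two factors. For two or more nonnegative factors,

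$$\sum_i\prod_lx_l(i)\le\prod_l\Big(\sum_ix_l(i)^2\Big)^{1/2}.$$

Summing out the indices one at a time gives the bound $C|T|^8$.

(b) Consider a block with $j'\ge1$ positions in the first row and $q'\ge1$ in the second. By (B.2) and the Cauchy–Schwarz inequality, its cumulant tensor defines a bilinear form of operator norm at most $C\ell^{(j'+q'-2)/2}\le C\ell^{|j'-q'|/2}$. Operator norms multiply under tensor products, and the numbers $|j'-q'|$ sum to at least $|j-q|$.

(c) For scalar $f$, Lemma B.1 bounds the third expression by $C\|f\|_2$. By (B.5) and (a), $\|f\|_8$ is at most $C$ times the third expression. For vector-valued $f$, sum over coordinates and use $\|f\|_8^2\le\sum_i\|f_i\|_8^2$. The gradient bound is read off from the third expression. The last claim follows from $\|f\|_8\le C\|f\|_2$ by Hölder interpolation. □

Let $p_t$ be the density of $V_t$, and let $\Lambda=\nabla\log p_t$ be its score.

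**Proposition B.3** *For every $t\ge t_0$ there is a polynomial vector field $\pi$ of degree at most $J$ with $\|\Lambda-\pi\|_4\le Cn^{-a-1}$.*

**Proof.** Let $|\varphi|\le1$ be orthogonal in $L^2(p_t)$ to all polynomials of degree at most $J$. Put

$$T_q=\nabla_y^qE\varphi(V+y)\big|_{y=0},\qquad f=\sum_{q\le N}\langle T_q,H_q\rangle/q!.$$

By Lemma B.1, $|T_q|\le C$. We will show that $T_1=-E[\varphi(V)\Lambda(V)]$ is very small.

Let $|S|\le J$ and $Y=V-V_S$, so that $\|Y\|_Q\le C\sqrt\ell$. Define $\Psi(y)=E(\varphi-f)(V_S+y)$. Since $Ef(V+\cdot)$ is the Taylor polynomial of $E\varphi(V+\cdot)$, we have $E\nabla^q\Psi(Y)=0$ for $q\le N$. Lemma B.1 gives $|\nabla^{N+1}\Psi|\le C$ everywhere. Write $\nabla^q\Psi(y)=E[\nabla^q\Psi(y)-\nabla^q\Psi(Y)]$ and apply the mean value inequality. Downward induction on $q$ gives

$$|\nabla^q\Psi(y)|\le C(|y|+\sqrt\ell)^{N+1-q}.$$

Hence every function $\omega$ of $(\eta_i)_{i\in S}$ with $\|\omega\|_2\le C$ satisfies

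$$|E[\omega(\varphi-f)(V)]|=|E[\omega\Psi(Y)]|\le C\ell^{(N+1)/2}.$$

Let $B=(B_1,\dots,B_n)$, and let $\eta$ be the stacked vector of the $\eta_i$. Then $H_j^V(V)=B^{\otimes j}H_j^\eta(\eta)$. For $j\le J$, each of the $(2un)^j$ entries of $H_j^\eta(\eta)$ is such an $\omega$. By the orthogonality of $\varphi$ and the choice of $N$,

$$|E[H_j(V)f(V)]|\le Cn^{J/2}\ell^{(N+1)/2}\le C\ell^{(J+2)/4},\qquad1\le j\le J .$$

Pair this tensor with $T_j$. Lemma B.2(c) gives $E\langle T_j,H_j(V)\rangle^2\ge c|T_j|^2$, and Lemma B.2(b) bounds the other terms. Therefore

$$|T_j|\le C\sum_{1\le q\le N,\ q\ne j}\ell^{|j-q|/2}|T_q|+C\ell^{(J+2)/4}.$$

Put $M=\max_{1\le j\le J}\ell^{j/4}|T_j|$. For $q\neq j$ we have $j/4+|j-q|/2\ge(q+1)/4$. Using $|T_q|\le C$ for $q>J$, we obtain $M\le C\ell^{1/4}M+C\ell^{(J+2)/4}$. Thus $|T_1|\le C\ell^{J/4}$.

By $L^1$–$L^\infty$ duality, each coordinate $\Lambda_i$ is within $C\ell^{J/4}$ in $L^1(p_t)$ of a polynomial $\pi_i$ of degree at most $J$. Since $\Lambda(V)=-\sigma_t^{-1}E[\zeta\mid V]$, we have $\|\Lambda_i\|_8\le Ct_0^{-1/2}$. Then also $\|\pi_i\|_8\le C\|\pi_i\|_1\le Ct_0^{-1/2}$. The inequality $\|\cdot\|_4\le\|\cdot\|_1^{1/7}\|\cdot\|_8^{6/7}$ now gives

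$$\|\Lambda-\pi\|_4\le C\sqrt k\,\ell^{J/28}t_0^{-1/2}\le Cn^{-a-1}.\qquad\square$$

To compare the two laws, put $\Gamma_q=EH_q^V(V')$. Then $\Gamma_0=1$ and, as formal series,

$$\sum_{q\ge0}\frac{\langle\Gamma_q,\theta^{\otimes q}\rangle}{q!}=\exp\sum_{q\ge1}e^{-qt}\frac{\langle K_q(W')-K_q(W),\theta^{\otimes q}\rangle}{q!}.\tag{B.6}$$

By (B.5), a polynomial $f$ of degree at most $R$ satisfies

$$E\nabla^jf(V')=\sum_{q\ge0}\langle E\nabla^{j+q}f(V),\Gamma_q\rangle/q!,\tag{B.7}$$

where $q$ of the indices are contracted.

**Proposition B.4** *If $D\le1$ and $t\ge t_0$, then $\|\pi-\pi'\|_4\le C(e^{-t}D+n^{-a-1})$.*

**Proof.** By (B.6), $|\Gamma_q|\le Ce^{-t}D$ for $1\le q\le R$. By (B.7), Lemma B.2(c) and symmetry in $V$ and $V'$, the norms of $L^2(p_t)$ and $L^2(p_t')$ are equivalent on polynomials of degree at most $R$. For such polynomials we also get

$$|Ef(V')-Ef(V)|\le Ce^{-t}D\,\|f\|_2.\tag{B.8}$$

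Put $\phi=\pi-\pi'$, $e=\Lambda-\pi$ and $e'=\Lambda'-\pi'$. Consider the polynomial $\psi=\pi^\top\phi+\operatorname{div}\phi$, of degree at most $R$. It has the two representations

$$\psi=\frac{\operatorname{div}(p_t\phi)}{p_t}-e^\top\phi=\frac{\operatorname{div}(p_t'\phi)}{p_t'}+|\phi|^2-e'^\top\phi .\tag{B.9}$$

Multiply the first by $\psi$ and integrate by parts. By Lemma B.2(c) and Proposition B.3,

$$\|\psi\|_2^2\le\|\nabla\psi\|_2\|\phi\|_2+\|\psi\|_2\|e\|_4\|\phi\|_4\le C\|\psi\|_2\|\phi\|_2 .$$

Hence $\|\psi\|_2\le C\|\phi\|_2$. Next, integrate the first representation against $p_t$ and the second against $p_t'$. Together with (B.8), this gives

$$c\|\phi\|_2^2\le E|\phi(V')|^2\le|E\psi(V')-E\psi(V)|+Cn^{-a-1}\|\phi\|_2\le C(e^{-t}D+n^{-a-1})\|\phi\|_2 .$$

The claim follows from $\|\phi\|_4\le C\|\phi\|_2$. □

**Proof of the upper bound.** We may assume $D\le1$. Both densities solve $\partial_tp=\operatorname{div}(\nabla p+xp)$. Integration by parts gives the Hellinger form of de Bruijn's identity,

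$$-\frac d{dt}d_H^2(V_t,V_t')=\frac12\int|\Lambda-\Lambda'|^2\sqrt{p_tp_t'} .$$

The calculation is justified because $x$, $\nabla p_t/p_t$ and $\nabla^2p_t/p_t$ are bounded in $L^4(p_t)$, locally uniformly in $t>0$, and likewise for $p_t'$. Note that $\int|f|^2\sqrt{p_tp_t'}$ is at most the squared $L^4$ norm of $f$ under either law. By Propositions B.3 and B.4, the right side is therefore at most $C(e^{-2t}D^2+n^{-2a-2})$.

At time $t=n$, convexity of relative entropy gives

$$d_H^2(V_n,V_n')\le Ce^{-2n}E|W-W'|^2\le Cne^{-2n}.$$

Integrating over $[t_0,n]$ yields $d_H(V_{t_0},V_{t_0}')\le C(D+n^{-a})$.

Finally, $e^{t_0}V_{t_0}=W+e^{t_0}\sigma_{t_0}\zeta$. By the last part of Lemma B.1, its total variation distance from $W$ is at most $C\sqrt{nt_0}=Cn^{-2a}$. The same holds for $W'$. Now use (B.1), the invariance of $d_H$ under a common scaling, and the triangle inequality. □

**Proof of the lower bounds.** Take $t=0$ and put $\Delta=\max_{1\le q\le R}|\Gamma_q|$. Taking logarithms in (B.6) shows that $D\le C(\Delta+\Delta^R)$. We may assume $\Delta>0$.

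For $q\ge1$ with $\Gamma_q\ne0$, let $f=\langle\Gamma_q,H_q^W\rangle/|\Gamma_q|$. Then $Ef(W)=0$ and $Ef(W')=|\Gamma_q|$. By (B.7), $|E\nabla^jf(W')|\le C|\Gamma_{q-j}|$. Hence Lemma B.2(a) and (B.5), applied to each of the two laws, give

$$\|f(W)\|_4\le C,\qquad\|f(W')-Ef(W')\|_4\le C\max_{0\le j<q}|\Gamma_j|.\tag{B.10}$$

Suppose that $\Delta\le1$, and choose $q$ with $|\Gamma_q|=\Delta$. Truncate $f$ at $\pm M$ and apply (B.1) to the remainder, whose $L^2$ norms are at most $C/M$. With the upper bound already proved,

$$\Delta\le2M\,d_{TV}+Cd_H/M\le2M\,d_{TV}+C(\Delta+n^{-a})/M .$$

Taking $M$ to be a large constant gives $d_{TV}\ge cD-Cn^{-a}$.

Suppose that $\Delta>1$. Since $\Gamma_0=1$, some $q\le R$ has $|\Gamma_q|\ge\Delta^{1/R}\max_{j<q}|\Gamma_j|$. Apply the Cauchy–Schwarz inequality to $f-|\Gamma_q|/2$ against the difference of the two laws. This gives

$$|\Gamma_q|^2\le d_{TV}\cdot\big(|\Gamma_q|^2+2\operatorname{Var}f(W)+2\operatorname{Var}f(W')\big).$$

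By (B.10), $d_{TV}\ge(1+C\Delta^{-2/R})^{-1}$. This is at least $c$, and at least $1-CD^{-2/R^2}$. For $\Delta\le1$ the last bound is trivial, because $D\le C$. □

### B.2 Proof of Theorem 3.1

Take $R$ and $Q$ from Theorem 2.1 with $a=\rho$. If $\beta>1$, we require $\nu\ge uR$.

Let $\Pi$ be the projection matrix of the fit on the cubes of side $b$. Write $\hat\mu_j(x)=\sum_lw_l\hat\varepsilon_l^{\,j}$, and identify $m$ with the vector $(m(X_l))_l$. The design condition gives

$$|w_l|\le\frac C{nh^d},\qquad|\Pi_{il}|\le\frac C{nb^d},\qquad\sum_l|w_l|+\sum_l|\Pi_{il}|\le C .$$

In particular $\sum_l w_l^2\le C\delta_n^2$. Put $e=\hat\varepsilon-\varepsilon=(I-\Pi)m-\Pi\varepsilon$. Taylor's formula, the Marcinkiewicz–Zygmund inequality and the condition on $s$ give, for every $p<\infty$,

$$\|e_l\|_p\le C_pb^s,\qquad(nb^d)^{-1}\le b^{2s}\le Cn^{-c}\delta_n.\tag{B.11}$$

**Lemma B.5** *For each fixed $j$, $\sup_x\|\hat\mu_j(x)-\mu_j(x)\|_2\le C\delta_n$.*

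**Proof.** The sum $\sum_lw_l\varepsilon_l^j$ has bias $O(h^\beta)$ and variance $O(\delta_n^2)$. By (B.11), the terms of second and higher order in $e$ contribute $O(b^{2s})$. It remains to bound $\sum_lw_l\varepsilon_l^{j-1}e_l$. With $v_l=w_l\mu_{j-1}(X_l)$ and $z_l=\varepsilon_l^{j-1}-\mu_{j-1}(X_l)$, this sum equals

$$v^\top(I-\Pi)m-v^\top\Pi\varepsilon+\sum_lw_lz_l((I-\Pi)m)_l-\sum_{l,i}w_l\Pi_{li}z_l\varepsilon_i .$$

On each cube of side $b$, the weight $w_l$ is a polynomial of degree $\underline\beta$ in $X_l$. Hence $v$ is there within $Cb^\beta/(nh^d)$ of a polynomial of degree $2\underline\beta$. It vanishes outside one cube of side $h$, so $\sum_l|((I-\Pi)v)_l|\le Cb^\beta$. The first term is therefore $O(b^\beta)=O(\delta_n)$.

The second and third terms, and the off-diagonal part of the fourth, have second moments at most $C\sum_lw_l^2$. The diagonal part has $L^2$ norm at most $C/(nb^d)$. □

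**Lemma B.6** *There is an event $\Omega_n$ of probability at least $1-Cn^{-a}$ on which every $F^*(\cdot|X_i)$ satisfies (3.2), has density at least $c$ on $[-1,1]$, and has moments up to order $uQ$ bounded by $C$. If $\mu_j^*$ are its moments and $\Delta_i=\max_{j\le uR}|\mu_j^*(X_i)-\mu_j(X_i)|$, then $E[1_{\Omega_n}\Delta_i^2]\le C\delta_n^2$.*

**Proof.** Let $\tilde\mu_j$ be the moments of $\tilde F$. By (B.11) and the Marcinkiewicz–Zygmund inequality, for all $j$ and $p$,

$$\|\hat\mu_j(x)-\mu_j(x)\|_p+\|\tilde\mu_j(x)-\mu_j(x)\|_p\le C_{j,p}\big(b^s+\tau+h^{\min(\beta,1)}\big)\le C_{j,p}n^{-2c_1},$$

where $c_1>0$ does not depend on $j$ or $p$. Let $\Omega_n$ be the event that:

1. both differences are at most $n^{-c_1}$ for all $x=X_i$ and $j\le2(\nu+uQ)$;
2. $\max_l|e_l|\le\tau/2$ and $\max_l|\varepsilon_l|^\nu\le n^{c_1/2}$;
3. in each cube of side $h$, every subinterval of $[-1,1]$ of length $\tau/2$ contains a fraction at least $c\tau$ of the errors.

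The first two requirements fail with probability $O(n^{-a})$, by Markov's inequality with large $p$. For the third, apply Chernoff's bound to a grid of intervals of length $\tau/4$, noting that $nh^d\tau\ge\delta_n^{-3/2}$.

On $\Omega_n$, the law $\tilde F=\tilde F(\cdot|X_i)$ has density at least $c$ on $[-1,1]$. Put $\psi(y)=(y^j-t_j(X_i))_{j\le\nu}$ and $\bar\psi=\int\psi\,d\tilde F$. Let $M$ be the maximum of $|\psi|$ on the support of $\tilde F$. Then

$$\int\psi\psi^\top d\tilde F\succeq cI,\qquad|\bar\psi|\le Cn^{-c_1},\qquad M\le Cn^{c_1/2}.$$

We follow the usual empirical likelihood argument. Since $\log(1+z)\le z-z^2/4$ for $|z|\le1/2$, on the ball $|\lambda|\le1/(2M)$ we have

$$\int\log(1+\lambda^\top\psi)\,d\tilde F\le|\lambda||\bar\psi|-c|\lambda|^2 .$$

The maximizer over this ball therefore satisfies $|\lambda|\le C|\bar\psi|$ and is an interior point. The first order condition shows that $d\tilde F/(1+\lambda^\top\psi)$ is a probability measure satisfying (3.2). By $\log z\le z-1$ it is the unique solution $F^*$. Its density with respect to $\tilde F$ lies in $[2/3,2]$, which proves the first assertion.

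If $\nu\ge uR$, the bound on $\Delta_i$ follows from Lemma B.5. If $\beta\le1$, then $\hat\mu_j$ is a cell average, so $\|\tilde\mu_j-\hat\mu_j\|_2\le C\tau^2=C\delta_n$. Lemma B.5 then gives $\|\bar\psi\|_2\le C\delta_n$. On $\Omega_n$ we have $|\mu_j^*-\tilde\mu_j|\le C|\lambda|\le C|\bar\psi|$ for $j\le uR$. So in this case the bound holds for every $\nu\ge r$. □

**Proof of Theorem 3.1.** On $\Omega_n$, both $W$ and $W^*$ belong to $\mathcal W_n(u,\gamma,C,Q)$ for all $A\in\mathcal A(\ell)$. For (W3), take translates of the curve $g(2\Phi(z)-1)$, where $\Phi$ is the standard normal distribution function.

Both vectors are centered. Their cumulants of orders $2,\dots,\rho$ involve only moments of order at most $r$, so they agree. For $\rho<q\le R$ and a unit tensor $T$, the argument for (B.2) gives

$$|\langle T,K_q(W)-K_q(W^*)\rangle|\le C\sum_i|(A_i^\top)^{\otimes q}T|\,\Delta_i\le C\Big(\ell^{q-1}\sum_i\Delta_i^2\Big)^{1/2}.$$

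Thus $D^2\le C\ell^\rho\sum_i\Delta_i^2$, simultaneously for all $A$. By Theorem 2.1 and Lemma B.6, the risk is at most $C\delta_n\sqrt{n\ell^\rho}+Cn^{-\rho}$. The last term is negligible, since $n\delta_n^2\ge1$ and $\mathcal A(\ell)$ is empty unless $\ell\ge1/n$. □

### B.3 Proof of Theorem 3.2

The upper bound follows from Theorem 3.1. For the lower bound put $q=\rho+1$, so that $uq>r$. Let $\psi$ be the Legendre polynomial of degree $uq$ on $[-1,1]$, extended by zero. Let $0\le\varphi\le1$ be smooth, supported in $(0,1)^d$, and equal to one on $[1/4,1/2]^d$. Let $\varphi_1,\dots,\varphi_M$, with $M=h^{-d}\le k$, be its rescaled copies on the cubes of side $h$. For $\omega\in\{0,1\}^M$ take $m=0$ and

$$F^\omega(dy|x)=F^0(dy|x)+\epsilon h^\beta\sum_l\omega_l\varphi_l(x)\,\psi(y)\,dy .$$

Moments of order below $uq$ do not depend on $\omega$. For a small constant $\epsilon$, all these models belong to $\mathcal F_r$. The Kullback–Leibler divergence of the sample under $\omega$ from the sample under $0$ is at most $C\epsilon^2nh^{2\beta}\le C\epsilon^2M$.

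By the Varshamov–Gilbert lemma there are at least $2^{M/8}$ vectors $\omega$, including zero, with pairwise Hamming distances at least $M/8$. Consider two of them, and a cube $l$ on which they differ. There the $q$th cumulants of $\varepsilon_i^u$ differ by a fixed nonzero multiple of $\epsilon h^\beta\varphi_l(X_i)$. This cube contains $k/M$ cells $U$, and $\sum_i\varphi_l(X_i)\ge cn/M$. By the Cauchy–Schwarz inequality, its contribution to the squared distance between the tensors $K_q(W^{(k)})$ is at least

$$c\epsilon^2h^{2\beta}\Big(\frac kn\Big)^q\sum_U\Big(\sum_{X_i\in U}\varphi_l(X_i)\Big)^2\ge c\epsilon^2h^{2\beta}\Big(\frac kn\Big)^\rho\frac nM .$$

Summing over at least $M/8$ cubes gives $D^2\ge c\epsilon^2n\delta_n^2(k/n)^\rho$. By Theorem 2.1 with $a=\rho$, whose proof gives $R\ge q$, the laws of $W^{(k)}$ are pairwise separated in total variation by at least

$$c\epsilon\min\{1,\delta_n\sqrt n\,(k/n)^{\rho/2}\}.$$

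For small $\epsilon$, the divergences are at most $1/16$ times the logarithm of the number of alternatives. Fano's inequality [Tsybakov (2009), Theorem 2.5] shows that, under one of the models, any estimator errs by half the separation with probability at least $c$. □

### B.4 Proofs of Proposition 4.1 and Corollary 5.1

**Proof of Proposition 4.1.** All vectors involved have independent coordinates. It suffices to find $ck$ coordinates with squared Hellinger distance at least $ck/n$. The Hellinger affinity of the vectors is then at most $\exp(-ck^2/n)$.

(a) Each coordinate has third moment at least $cn_U^{-1/2}$ and bounded sixth moment. Apply (B.1) with $f(w)=w^3$.

(b) The second moments of a coordinate differ by $n_U^{-1}\sum_{X_i\in U}(\varepsilon_i^2-\mu_2(X_i))$, and $\operatorname{Var}(\varepsilon_i^2)\ge c$. By the Paley–Zygmund and Markov inequalities, with probability at least $c$ this difference exceeds $cn_U^{-1/2}$ in absolute value while $n_U^{-1}\sum_{X_i\in U}\varepsilon_i^4\le C$. On that event the bootstrap fourth moment is bounded, and (B.1) applies with $f(w)=w^2$. The events are independent across cells, so at least $ck$ of them occur with probability tending to one. □

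**Proof of Corollary 5.1.** Let $z_i$ be $m(X_i)$ minus its cell average, and put $\theta=k^{-s'/d}$. Then $|z_i|\le C\theta$, and the $z_i$ sum to zero in each cell. Let $W=W^{(k)}$. Obtain $W'$ from it by replacing $g(\varepsilon_i)$ with $g(\varepsilon_i+z_i)$, keeping the centering $Eg(\varepsilon_i)$. Then $W'$ also satisfies (W1)–(W3). On $\Omega_n$, the map

$$w\mapsto\big(n_U^{-1/2}w_{U,2}-n_U^{-1}w_{U,1}^2\big)_U$$

sends $W'$ to $\Xi$ and $W^*$ to $\Xi^*$.

A joint cumulant of $g(\varepsilon_i+z_i)$ differs from that of $g(\varepsilon_i)$ by $z_i\phi(X_i)+O(\theta^2)$, where $\phi$ is a polynomial in the conditional moments. Since $s\le\beta$, the function $\phi$ varies by $O(\theta)$ on each cell. The differences therefore sum to $O(n_U\theta^2)$ over the cell.

It follows that $K_q(W')-K_q(W)$ has $O(k)$ nonzero entries, each of size $O((n/k)^{1-q/2}\theta^2)$. Hence $D\le C\sqrt n\,\theta^2$. Theorem 2.1 with $a=1$, Theorem 3.1 and the triangle inequality complete the proof. □

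## C References

V. Bally and L. Caramellino (2016). *Asymptotic development for the CLT in total variation distance.* Bernoulli 22, 2442–2485.

V. Bentkus (2005). *A Lyapunov-type bound in $R^d$.* Theory Probab. Appl. 49, 311–323.

P. J. Bickel and D. A. Freedman (1983). *Bootstrapping regression models with many parameters.* In: A Festschrift for Erich L. Lehmann, Wadsworth, 28–48.

B. W. Brown and W. K. Newey (2002). *Generalized method of moments, efficient bootstrapping, and improved inference.* J. Bus. Econom. Statist. 20, 507–517.

S. Bubeck and S. Ganguly (2018). *Entropic CLT and phase transition in high-dimensional Wishart matrices.* Int. Math. Res. Not.; arXiv:1509.03258.

V. Chernozhukov, D. Chetverikov and K. Kato (2017). *Central limit theorems and bootstrap in high dimensions.* Ann. Probab. 45, 2309–2352.

D. De and D. Kunisky (2026). *Statistical-to-computational gaps in central limit theorems for high-dimensional tensors.* arXiv:2611.15803.

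L. Devroye, A. Mehrabian and T. Reddad (2018). *The total variation distance between high-dimensional Gaussians with the same mean.* arXiv:1810.08693.

X. Fang and Y. Koike (2024). *Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls.* Ann. Appl. Probab. 34; arXiv:2009.00339.

Y. Feng and X. Song (2026). *Robust tests for heteroskedasticity in nonparametric regression under covariate-dependent higher-order moments.* arXiv:2611.15625.

L. Giraitis and D. Surgailis (1986). *Multivariate Appell polynomials and the central limit theorem.* In: Dependence in Probability and Statistics, Birkhäuser, 21–71.

S. Kiwitt and N. Neumeyer (2010). *Estimating the conditional error distribution in nonparametric regression.* Preprint 2010-07, Universität Hamburg.

E. Mammen (1993). *Bootstrap and wild bootstrap for high dimensional linear models.* Ann. Statist. 21, 255–285.

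D. Nualart (2006). *The Malliavin Calculus and Related Topics.* 2nd edition, Springer.

A. B. Owen (2001). *Empirical Likelihood.* Chapman & Hall/CRC.

J. A. Tropp (2012). *User-friendly tail bounds for sums of random matrices.* Found. Comput. Math. 12, 389–434.

A. B. Tsybakov (2009). *Introduction to Nonparametric Estimation.* Springer.

M. Zhilova (2020). *Nonclassical Berry–Esseen inequalities and accuracy of the bootstrap.* Ann. Statist. 48; arXiv:1611.02686.

M. Zhilova (2022). *New Edgeworth-type expansions with finite sample guarantees.* Ann. Statist. 50; arXiv:2006.03959.

L. Zhu, Y. Fujikoshi and K. Naito (2001). *Heteroscedasticity checks for regression models.* Science in China (Series A) 44, 1236–1252.
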